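# Tail dependence of stationary reflecting Brownian motions: asymptotic independence up to dimension three and a counterexample in dimension four

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the joint upper tail of a stationary semimartingale reflecting Brownian motion (SRBM) in an orthant, with nonsingular covariance and an arbitrary completely-$\mathcal S$ reflection matrix. Suppose that the stationary distribution has an exponential moment. We prove, in every dimension, that it satisfies a large deviation principle, that each coordinate has asymptotically exponential overshoots, and that it lies in the domain of attraction of independent Gumbel laws. The moment condition is known to hold for every positive recurrent SRBM of dimension at most three. In dimension four, asymptotic independence can fail. We exhibit a positive recurrent SRBM in which two coordinates have tails $\exp\{-(\gamma+o(1))\sqrt x\}$ and a Hüsler–Reiss extreme value limit. The square root is sharp: in any stationary SRBM, a positive tail dependence coefficient forces both tails to be at least $e^{-K\sqrt x}$ for large $x$.

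**MSC:** 60K25, 60J60, 60G70, 60F10.

**Keywords:** reflecting Brownian motion, stationary distribution, asymptotic independence, large deviations, Weibull tail.

## 1 Introduction

Reflecting Brownian motion in an orthant was introduced by Harrison and Reiman [17] and constructed for all completely-$\mathcal S$ reflection matrices by Taylor and Williams [25]. Its stationary distribution is rarely explicit, so much work has gone into its tails. In two dimensions, Dai and Miyazawa [10] found the exact asymptotics of the marginals, and Franceschi and Kourkova [16] those of the density. Much less is known in higher dimensions. Majewski [21] and Dupuis and Ramanan [13] proved large deviation results when the reflection map is Lipschitz continuous. For general reflection matrices, Avram, Dai and Hasenbein [2] conjectured a large deviation principle with a variational rate function, and Miyazawa and Kobayashi [23] conjectured a description of the marginal decay rates. Liang and Hasenbein [20] showed that the variational problem can have spiralling solutions already in dimension three.

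Dai, Dawson and Zhao [7] approached the joint tail through extreme value theory. For a Brownian tandem queue with three nodes, they state that the stationary distribution is attracted to a product of Gumbel laws (their Lemma 6.4), and that the joint tail is asymptotically a multiple of the product of the marginal tails (their Theorem 6.1). They close by asking whether their results extend beyond dimension three. Dai and Zhao [8, 9] study related questions for sticky Brownian motions.

The approach of [7] needs exact marginal asymptotics, which are not available in general. Moreover, its proof of independence bounds the stationary tail by the tail at time one of the process started at the origin. This cannot hold, because the latter tail is Gaussian. We use no result of [7].

We answer the question of asymptotic independence as follows. Throughout, the covariance is nonsingular and the reflection matrix is completely-$\mathcal S$.

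1. **Light tails.** If the stationary distribution has an exponential moment, it satisfies a large deviation principle (Theorem 3.1) and a ratio limit theorem (Theorem 4.1). Its coordinates are asymptotically independent with Gumbel limits, and two coordinates exceed their upper $p$-quantiles together with probability $p^{\kappa+o(1)}$, where $\kappa>1$ (Theorem 5.1). This covers every positive recurrent SRBM of dimension at most three, and every SRBM whose fluid paths all tend to the origin.

2. **Dimension four.** There is a positive recurrent four-dimensional SRBM, driven by independent Brownian motions, in which two coordinates have tail dependence coefficient about $0.85$. Their tails are $\exp\{-(\gamma+o(1))\sqrt x\}$, and we identify their extreme value limit (Theorem 6.1).

3. **The threshold.** Without any moment assumption, a positive tail dependence coefficient requires tails at least as heavy as $e^{-K\sqrt x}$ (Theorem 5.2).

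We also show that the product formula of [7] fails for their tandem queue with independent inputs (Proposition 5.1).

The proofs have three key steps.

(i) We compare translates of the stationary density along each face of the orthant. This shows that decay rates exist, without computing them. Obtaining a rate function from translation invariance along faces is an idea of Dupuis and Ellis [12], who used it for lattice queueing models.

(ii) We shift the large coordinates of a path in two opposite directions and apply the Cauchy–Schwarz inequality. This makes tail probabilities almost log-convex. The device of two opposite shifts is familiar from statistical mechanics; see Pfister [24].

(iii) For the counterexample, we take a cycling three-dimensional model of the type studied in [3, 5], at its critical parameter, and duplicate one coordinate. The Gaussian discrepancy between the two copies stabilizes the process.

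Section 2 introduces the model. Section 3 proves the large deviation principle. Sections 4 and 5 treat marginal and joint tails, Section 6 contains the counterexample, and Section 7 concludes.

## 2 Model and Preliminaries

Let $X$ be a $d$-dimensional Brownian motion with $X(0)=0$, drift $\mu$ and nonsingular covariance $\Sigma$. Let $R$ be completely-$\mathcal S$: each principal submatrix maps some positive vector to a positive vector. An SRBM is a continuous adapted process with

$$L(t)=L(0)+X(t)+RY(t)\in\mathbb R^d_+, \tag{2.1}$$

where $Y(0)=0$ and each $Y_i$ is continuous, nondecreasing, and increases only when $L_i=0$. A *fluid path* is a solution of (2.1) with $X(t)=\mu t$. The SRBM is *positive recurrent* if, from every initial state, it hits every neighbourhood of the origin in finite expected time.

We write $\mathbf 1=(1,\dots,1)'$ and $\|v\|^2=v'\Sigma^{-1}v$, and $\mathbb B(q,r)$ is the Euclidean ball. For $J\subset\{1,\dots,d\}$, $\mathbb R^J$ denotes the vectors that vanish off $J$. The positive constants $c,K$ may change from line to line.

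We use three known facts.

**(P1)** (Taylor and Williams [25].) The SRBM exists and is unique in law. It is strong Markov, its law $\mathbb P_q$ is weakly continuous in the initial state $q$, and it spends zero Lebesgue time on the boundary. A solution of (2.1) up to a stopping time can be continued to an SRBM, so uniqueness also holds for stopped processes.

**(P2)** (Bernard and El Kharroubi [3]; Williams [26, Theorem 5.1].) For every continuous input $X$ and every solution of (2.1), the oscillations of $L$ and $Y$ on any interval are at most $K$ times that of $X$. Hence solutions with convergent inputs and bounded initial states have locally uniformly convergent subsequences, whose limits are solutions. It also follows that

$$\mathbb P_q\big(\mathrm{Osc}(L,[0,t])\ge r\big)\le Ke^{Kt-cr^2/t},\qquad r,t>0. \tag{2.2}$$

**(P3)** If every fluid path tends to $0$, the SRBM is positive recurrent (Dupuis and Williams [14]), and its stationary distribution $\pi$ satisfies (Budhiraja and Lee [6])

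$$\int e^{c_0|q|}\,\pi(dq)<\infty\quad\text{for some }c_0>0. \tag{E}$$

For $d\le3$, positive recurrence implies that every fluid path tends to $0$. This combines El Kharroubi, Ben Tahar and Yaacoubi [15] with Bramson, Dai and Harrison [5]; see also the account in [4].

In Sections 3–5 we assume that a stationary distribution $\pi$ exists. Condition (E) is assumed only where stated. For a nonempty set $S$ of coordinates, put

$$\bar F_S(z)=\pi\{q:\ q_i>z_i,\ i\in S\},$$

and let $b_i(p)$ solve $\bar F_i(b_i(p))=p$. Lemma 3.1 below shows that $b_i(p)$ is well defined. The *tail dependence coefficient* is

$$\chi_{ij}=\lim_{p\downarrow0}p^{-1}\bar F_{ij}\big(b_i(p),b_j(p)\big),$$

when the limit exists. Two coordinates are *asymptotically independent* if $\chi_{ij}=0$.

Call a Borel set of paths on $[0,T]$ *$J$-positive* if, on each of its paths, the coordinates in $J$ stay strictly positive. The next lemma does not need pathwise uniqueness.

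**Lemma 2.1.** *Let $A$ be $J$-positive.*

*(i) For $z\in\mathbb R^J_+$, we have $\mathbb P_{q+z}(A+z)=\mathbb P_q(A)$.*

*(ii) For $v\in\mathbb R^J$, let $A_v$ be obtained by adding $t\mapsto tv/T$ to the paths of $A$. Take any initial law. If $A_v$ is $J$-positive, then*

$$\mathbb P(A)^2\le e^{\|v\|^2/T}\,\mathbb P(A_v). \tag{2.3}$$

*If $A_{-v}$ is also $J$-positive, then*

$$\mathbb P(A)^2\le e^{\|v\|^2/T}\,\mathbb P(A_v)\,\mathbb P(A_{-v}). \tag{2.4}$$

*Proof:* The process $L+z$ solves (2.1) until a $J$-coordinate of $L$ vanishes. So (i) follows from (P1).

For (ii), put

$$D_v=\exp\{-v'\Sigma^{-1}(X(T)-\mu T)/T-\|v\|^2/(2T)\}.$$

Under the measure $D_v\,d\mathbb P$, the process $X(t)+tv/T$ is a Brownian motion with drift $\mu$. With this input and the same $Y$, the process $L(t)+tv/T$ solves (2.1) until a $J$-coordinate of it or of $L$ vanishes. By (P1), $\mathbb P(A_v)=\mathbb E[D_v;A]$.

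Since $D_vD_{-v}=e^{-\|v\|^2/T}$, the Cauchy–Schwarz inequality gives

$$\mathbb P(A)^2\le e^{\|v\|^2/T}\,\mathbb E[D_v;A]\,\mathbb E[D_{-v};A].$$

The last factor is at most $1$, and it equals $\mathbb P(A_{-v})$ if $A_{-v}$ is $J$-positive. $\square$

**Lemma 2.2.** *For all $q\in\mathbb R^d_+$ and $0<r\le1$,*

$$\mathbb P_q\Big(\min_iL_i(r^2)\ge r,\ |L(r^2)-q|\le2r\sqrt d\Big)\ge c.$$

*Proof:* First let $r=1$. Put $J=\{j:q_j\ge2\}$ and $z=(q-2\cdot\mathbf 1)^+$. Let $A$ be the open set of paths on $[0,1]$ whose $J$-coordinates stay positive and which end in $(1,2)^d$.

Consider $y\mapsto\mathbb P_y(A)$ on the compact set $\{y\in[0,2]^d:y_j=2,\ j\in J\}$, which contains $q-z$. This function is lower semicontinuous by (P1). It is positive, because the process visits the interior at arbitrarily small times and is a nondegenerate Brownian motion there. Hence it is bounded below, and Lemma 2.1(i) gives the claim.

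For $r<1$, the process $L(r^2\cdot)/r$ is an SRBM with drift $r\mu$. By Girsanov's theorem and Cauchy–Schwarz, an event on $[0,1]$ with probability at least $c$ under drift $\mu$ has probability at least $c^2e^{-\|\mu\|^2}$ under drift $r\mu$. $\square$

## 3 Stationary Density and Decay Rates

### 3.1 Estimates for the Density

**Lemma 3.1.** *The distribution $\pi$ has a density $\rho$ that is smooth and positive in the interior. The function*

$$U(q)=-\log\rho(q+\mathbf 1)$$

*is Lipschitz on $\mathbb R^d_+$. For $q\in\mathbb R^d_+$, $r\ge1$ and $n\ge2$,*

$$\pi\big(\mathbb B(q+2\cdot\mathbf 1,1)\big)\ge ce^{-U(q)},\qquad \pi\big(\mathbb B(q,r)\big)\le Ke^{Kr-U(q)}, \tag{3.1}$$

$$\pi\big(\mathbb B(q,\tfrac1{2n})\big)\ge n^{-K}e^{-U(q)}\quad\text{if }\min_iq_i\ge1/n. \tag{3.2}$$

*In particular,*

$$\bar F_S(z)\ge ce^{-K|z|}. \tag{3.3}$$

*Proof:* By (P1), $\pi$ does not charge the boundary. By Itô's formula, it is a weak solution of $\frac12\nabla\cdot\Sigma\nabla\rho-\mu\cdot\nabla\rho=0$ in the interior. Elliptic regularity, Harnack's inequality and the interior gradient estimate give a smooth positive density with

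$$|\nabla\log\rho(q)|\le K\big(1+1/\min_iq_i\big).$$

This proves the Lipschitz property, the first bound in (3.1), and (3.3). Integrating the gradient bound in the direction $\mathbf 1$ gives (3.2).

By stationarity and Lemma 2.2,

$$c\,\pi(\mathbb B(q,r))\le\pi\big(\mathbb B(q,r+2\sqrt d)\cap[1,\infty)^d\big).$$

The Lipschitz property now gives the second bound in (3.1). $\square$

We next bound transition probabilities by the stationary distribution. The bound is uniform in the initial state, including boundary states.

**Lemma 3.2.** *For all $q\in\mathbb R^d_+$, Borel sets $O$, times $t\ge3$ and integers $n\ge2$,*

$$\mathbb P_q(L(t)\in O)\le Ke^{U(q)+Kn^{2/3}}\pi(O)+Ke^{-cn^{4/3}}.$$

*Proof:* The function $u(s,y)=\mathbb P_y(L(s)\in O)$ is a nonnegative solution of $\partial_su=\frac12\nabla\cdot\Sigma\nabla u+\mu\cdot\nabla u$ in the interior. Let $s\ge2$ and $\min_iy_i\ge1/n$. The parabolic Harnack inequality at scale $1/n$ gives

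$$u(s,y)\le Ku(s+n^{-2},y'),\qquad y'\in\mathbb B(y,\tfrac1{2n}).$$

Integrate over $y'$ against $\pi$. Stationarity and (3.2) yield

$$u(s,y)\le Kn^Ke^{U(y)}\pi(O). \tag{3.4}$$

Let $\sigma$ be the first positive multiple of $n^{-2}$ at which $\min_iL_i\ge1/n$. Lemma 2.2 gives $\mathbb P_q(\sigma>1)\le(1-c)^{n^2}$. By (2.2), the oscillation of $L$ on $[0,1]$ exceeds $n^{2/3}$ with probability at most $Ke^{-cn^{4/3}}$. On the event $\{\sigma\le1,\ |L(\sigma)-q|\le n^{2/3}\}$, apply the Markov property at $\sigma$, then (3.4) and the Lipschitz property of $U$. $\square$

### 3.2 Existence of the Rate Function

In this subsection we assume (E). Define

$$I(x)=\limsup_{n\to\infty}\frac{U(nx)}n,\qquad x\in\mathbb R^d_+.$$

Since $U$ is Lipschitz, it does not matter whether $n$ is an integer or real. The function $I$ is Lipschitz and positively homogeneous. By (E) and (3.1), $I(x)\ge c_0|x|$. We shall show that the upper limit is a limit.

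**Lemma 3.3.** *Let $x,y\in\mathbb R^J_+$, $t\ge3$, $n\ge2$ and $\delta\ge1/n$. Let $A$ be a $J$-positive set of paths on $[0,t]$ that start in $\mathbb B(nx,n\delta)$ and end in $\mathbb B(ny,n\delta)$. Then, for every $q$,*

$$\mathbb P_q(A)\le K\exp\{-n(I(y)-I(x))+Kn\delta+Kn^{2/3}\}+Ke^{-cn^{4/3}}.$$

*Proof:* For every $z\in\mathbb R^J_+$, Lemmas 2.1(i) and 3.2 and (3.1) give

$$\mathbb P_q(A)\le K\exp\{U(nx+z)-U(ny+z)+Kn\delta+Kn^{2/3}\}+Ke^{-cn^{4/3}},$$

with constants independent of $z$. For an integer $m$, put $z_k=n(ky+(m-1-k)x)\in\mathbb R^J_+$. Then

$$\sum_{k=0}^{m-1}\big[U(ny+z_k)-U(nx+z_k)\big]=U(mny)-U(mnx).$$

Divide by $m$ and take the upper limit as $m\to\infty$. This gives

$$\sup_{z\in\mathbb R^J_+}\big[U(ny+z)-U(nx+z)\big]\ge n\big(I(y)-I(x)\big),$$

which proves the lemma. $\square$

For a continuous path $\varphi:[0,T]\to\mathbb R^d_+$ and $s<t$, define its cost by

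$$C(s,t)=\lim_{\delta\downarrow0}\liminf_{n\to\infty}-\frac1n\log\sup_q\mathbb P_q\Big(\Big|\frac{L(nu)}n-\varphi(s+u)\Big|<\delta,\ 0\le u\le t-s\Big).$$

The cost is nonnegative. By the Markov property, $C(r,t)\ge C(r,s)+C(s,t)$ for $r<s<t$.

**Lemma 3.4.** *For every $\varphi$,*

$$C(0,T)\ge I(\varphi(T))-I(\varphi(0)). \tag{3.5}$$

*There is $c_1>0$ such that, whenever $\varphi$ avoids the origin,*

$$2C(0,T)\ge c_1T-I(\varphi(0)). \tag{3.6}$$

*Proof:* We may assume $C(0,T)<\infty$. By (2.2),

$$C(s,t)\ge c\,\frac{|\varphi(t)-\varphi(s)|^2}{t-s}-K(t-s).$$

Superadditivity then shows that $\varphi$ is absolutely continuous. Hence so is $I\circ\varphi$.

The function $f(t)=C(0,t)$ is nondecreasing, and $f(t+\eta)-f(t)\ge C(t,t+\eta)$. Fix $t\in(0,T)$ at which $f$, $\varphi$ and $I\circ\varphi$ are differentiable. Put

$$x=\varphi(t),\qquad J=\{j:x_j>0\},\qquad y=\varphi(t+\eta).$$

The coordinates of $\varphi$ outside $J$ have a minimum at $t$, so their derivatives vanish. Thus the projection $y'$ of $y$ on $\mathbb R^J$ satisfies $|y-y'|=o(\eta)$.

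For small $\eta$ and $\delta$, the tube $A$ in the definition of $C(t,t+\eta)$ is $J$-positive. Apply Lemma 3.3 to $x$ and $y'$, with $\delta+|y-y'|$ in place of $\delta$. We obtain

$$C(t,t+\eta)\ge I(y)-I(x)-o(\eta).$$

Hence $f'\ge(I\circ\varphi)'$ almost everywhere. Integration gives (3.5).

Now suppose $x\ne0$, and let $v=\varepsilon\eta x/|x|\in\mathbb R^J_+$. Apply (2.3) with shift $nv$ and duration $n\eta$, and then apply Lemma 3.3 to $A_{nv}$. This gives

$$2C(t,t+\eta)\ge I(y+v)-I(x)-K\varepsilon^2\eta-o(\eta).$$

Since $y+v=(1+\varepsilon\eta/|x|)y+o(\eta)$, homogeneity gives

$$I(y+v)\ge I(y)+c_0\varepsilon\eta-o(\eta).$$

Choose $\varepsilon$ with $c_1=c_0\varepsilon-K\varepsilon^2>0$. Then $2f'\ge(I\circ\varphi)'+c_1$ almost everywhere, and (3.6) follows. $\square$

**Theorem 3.1.** *Assume (E). Then $U(nx)/n\to I(x)$ locally uniformly on $\mathbb R^d_+$. Under $\pi$, the vectors $L/n$ satisfy the large deviation principle with speed $n$ and rate function $I$. This function is Lipschitz, positively homogeneous, and positive away from the origin.*

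*Proof:* Fix $x\ne0$ and $\varepsilon>0$. Choose $T$ so large that

$$\max\big\{c_0|y|,\ \tfrac12(c_1T-I(y))\big\}\ge I(x)\quad\text{for all }y\in\mathbb R^d_+. \tag{3.7}$$

Start the process from $\pi$. Let $L^n(t)=L(nt)/n$ for $0\le t\le T$, and let

$$A_n=\{L(nT)\in\mathbb B(nx+2\cdot\mathbf 1,1)\}.$$

By (3.1), $\mathbb P(A_n)\ge ce^{-U(nx)}$.

We claim that every continuous path $\varphi$ has a neighbourhood $O$ with

$$\limsup_n\frac1n\log\mathbb P(A_n,\ L^n\in O)\le-I(x)+\varepsilon.$$

There are three cases.

- If $\varphi(T)\ne x$, the event is empty for small $O$ and large $n$.
- If $\varphi(T)=x$ and $\varphi(s)=0$ for some $s$, apply (3.5) on $[s,T]$.
- Otherwise, (E) gives the exponential rate $c_0|\varphi(0)|$, and (3.6) gives the rate $\frac12(c_1T-I(\varphi(0)))$. By (3.7), one of them suffices.

By (E) and (P2), the paths $L^n$ are exponentially tight in the uniform topology. Covering a suitable compact set by finitely many neighbourhoods $O$, we get $\liminf_nU(nx)/n\ge I(x)-\varepsilon$.

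Thus $U(nx)/n\to I(x)$. The convergence is locally uniform because these functions have a common Lipschitz constant. The two bounds in (3.1) now give the large deviation bounds for small balls, and (E) gives exponential tightness. $\square$

## 4 Tail Asymptotics for Marginal Distributions

Logarithmic asymptotics alone do not place a distribution in a domain of attraction. The following inequality supplies the missing regularity. It does not require (E).

**Lemma 4.1.** *For every $M>0$ there is $K$ with the following property. Let $z,v\in\mathbb R^S$ and $n=\min_{i\in S}z_i$. Suppose that $n\ge K$, $\bar F_S(z)\ge e^{-Mn}$ and $|v|\le n/4$. Then*

$$\bar F_S(z)^2\le e^{K(1+|v|^2)/n}\,\bar F_S(z+v)\,\bar F_S(z-v). \tag{4.1}$$

*Proof:* Run the stationary process for time $T=\varepsilon n$. Let $A$ be the event that, for all $i\in S$, we have $L_i(T)>z_i$ and $L_i>n/2$ throughout $[0,T]$. If $\varepsilon$ is small enough in terms of $M$, then (2.2) gives

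$$\bar F_S(z)-\mathbb P(A)\le Ke^{-(M+1)n}.$$

So $\mathbb P(A)\ge e^{-1/n}\bar F_S(z)$ for large $n$. The sets $A$ and $A_{\pm v}$ are $S$-positive, and $\mathbb P(A_{\pm v})\le\bar F_S(z\pm v)$. Now apply (2.4). $\square$

Under (E), define

$$I_S(x)=\min\{I(y):y\in\mathbb R^d_+,\ y_i\ge x_i,\ i\in S\},\qquad \alpha_i=I_{\{i\}}(1)\in(0,\infty).$$

The function $I_S$ is Lipschitz, hence differentiable almost everywhere. By Theorem 3.1 and the continuity of $I$,

$$-\frac1n\log\bar F_S(z_n)\to I_S(x)\quad\text{whenever }z_n/n\to x. \tag{4.2}$$

**Theorem 4.1.** *Assume (E). Let $I_S$ be differentiable at $x\in(0,\infty)^S$, and let $z_n/n\to x$. Then, for every $v\in\mathbb R^S$,*

$$\frac{\bar F_S(z_n+v)}{\bar F_S(z_n)}\to e^{-\langle\nabla I_S(x),v\rangle}. \tag{4.3}$$

*In particular, for every coordinate $i$ and every real $t$,*

$$\lim_{x\to\infty}\frac{\bar F_i(x+t)}{\bar F_i(x)}=e^{-\alpha_it}. \tag{4.4}$$

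*Proof:* Put

$$a_k=\log\bar F_S(z_n+(k+1)v)-\log\bar F_S(z_n+kv).$$

Let $\varepsilon$ be small. By (3.3) and Lemma 4.1, we have $a_k-a_{k-1}\ge-K/n$ for $|k|\le\varepsilon n$ and large $n$. Here $K$ depends on $x$ and $v$, but not on $\varepsilon$. Hence

$$a_{-k}-K\varepsilon\le a_0\le a_k+K\varepsilon,\qquad 0\le k\le\varepsilon n.$$

Average over $k$. The sums telescope, and (4.2) gives

$$\frac{I_S(x-\varepsilon v)-I_S(x)}\varepsilon-K\varepsilon\le\liminf_na_0\le\limsup_na_0\le\frac{I_S(x)-I_S(x+\varepsilon v)}\varepsilon+K\varepsilon.$$

Letting $\varepsilon\downarrow0$ proves (4.3). Since $I_{\{i\}}(x)=\alpha_ix$ for $x>0$, (4.4) is a special case. $\square$

**Remark 4.1.** If the entries of $\nabla I_S(x)$ are positive, (4.3) says that the overshoots above $z_n$ converge to independent exponential variables. Their rates may depend on the direction $x$.

## 5 Tail Behaviours of Joint Stationary Distributions

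We now prove the main positive result. For a pair of coordinates, $1/\kappa_S$ below is the coefficient of Ledford and Tawn [19].

**Theorem 5.1.** *Assume (E).*

*(i) For every $S$ with at least two elements, there is $\kappa_S\in(1,\infty)$ such that*

$$\bar F_S\big((b_i(p))_{i\in S}\big)=p^{\kappa_S+o(1)}\quad\text{as }p\downarrow0.$$

*In particular, $\chi_{ij}=0$ for all $i\ne j$.*

*(ii) For all $t\in\mathbb R^d$,*

$$\lim_{m\to\infty}\pi\big\{q:\ q_i\le b_i(1/m)+t_i/\alpha_i,\ 1\le i\le d\big\}^m=\prod_{i=1}^d\exp\{-e^{-t_i}\}.$$

*Proof:* By (4.2), $b_i(p)\sim\alpha_i^{-1}\log(1/p)$. So the formula in (i) holds with $\kappa_S=I_S\big((1/\alpha_i)_{i\in S}\big)$.

It suffices to prove $\kappa_S>1$ for $S=\{i,j\}$. Apply (4.1) with $z=n(1/\alpha_i,1/\alpha_j)$ and $v=\varepsilon n(1,-1)$. Note that

$$\bar F_S(z+v)\le\bar F_i(z_i+\varepsilon n),\qquad\bar F_S(z-v)\le\bar F_j(z_j+\varepsilon n).$$

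Taking logarithms and using (4.2), we obtain

$$2\kappa_S\ge2+(\alpha_i+\alpha_j)\varepsilon-K\varepsilon^2.$$

The right side exceeds $2$ for small $\varepsilon$. This proves (i).

For (ii), let $A_i=\{q_i>b_i(1/m)+t_i/\alpha_i\}$. By (4.4), $m\pi(A_i)\to e^{-t_i}$. By (4.2) and (i), $m\pi(A_i\cap A_j)\to0$ for $i\ne j$. Therefore $m\pi(\bigcup_iA_i)\to\sum_ie^{-t_i}$, which is (ii). $\square$

Combining this with (P3) gives the following.

**Corollary 5.1.** *The conclusions of Theorems 3.1, 4.1 and 5.1 hold for every positive recurrent SRBM of dimension at most three. They hold in every dimension if all fluid paths tend to the origin.*

The next theorem needs no moment assumption. The threshold $e^{-\sqrt x}$ is known from other problems in which Gaussian fluctuations compete with a heavy tail; see Asmussen, Klüppelberg and Sigman [1].

**Theorem 5.2.** *Let $i\ne j$, and suppose that*

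$$\liminf_{p\downarrow0}p^{-1}\bar F_{ij}\big(b_i(p),b_j(p)\big)>0.$$

*Then there is $K$ such that $\bar F_i(x)\ge e^{-K\sqrt x}$ and $\bar F_j(x)\ge e^{-K\sqrt x}$ for all large $x$.*

*Proof:* Let $n=n(p)=\min\{b_i(p),b_j(p)\}$. By (3.3), $p\ge ce^{-Kn}$. So Lemma 4.1 applies at $z=(b_i(p),b_j(p))$ for small $p$. With $v=\sqrt n\,(1,-1)$, it gives

$$\bar F_i\big(b_i(p)+\sqrt n\big)\,\bar F_j\big(b_j(p)+\sqrt n\big)\ge c_2p^2$$

for some $c_2\in(0,1)$. Each factor is at most $p$, so each is at least $c_2p$. Therefore

$$n(c_2p)\ge n(p)+\sqrt{n(p)},$$

and hence $\sqrt{n(c_2p)}\ge\sqrt{n(p)}+1/3$ for small $p$. Iteration gives $\sqrt{n(p)}\ge c\log(1/p)$. Now take $p=\bar F_i(x)$ or $p=\bar F_j(x)$. $\square$

Asymptotic independence does not mean that the joint tail factorizes. Consider a tandem queue with $d\ge2$ nodes:

$$L_i=L_i(0)+X_i-Y_{i-1}+Y_i,\qquad Y_0=0.$$

Let the $X_i$ be independent, with drifts $-m_i<0$ and variances $\sigma_i^2>0$. For $d=3$, this is the model of [7] with independent inputs, under their condition (2.6).

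**Proposition 5.1.** *For this tandem queue, with $m=(m_1,\dots,m_d)'$,*

$$\lim_{t\to\infty}\frac1t\log\frac{\bar F_{\{1,\dots,d\}}(tm)}{\prod_i\bar F_i(tm_i)}>0.$$

*Proof:* Put $\beta_i=2m_i/\sigma_i^2$ and $\psi_i(s)=\sigma_i^2s^2/2-m_is$. Write $X(s,t]$ for an increment. For the two-sided stationary process,

$$L_i(0)=\sup_{t\ge0}\{X_i(-t,0]-Y_{i-1}(-t,0]\}\le\sup_{t\ge0}X_i(-t,0].$$

Thus (E) holds and $\alpha_i\ge\beta_i$.

For $0<\varepsilon<1$, we have $Y_1(-k,0]\ge-\varepsilon\big(X_1(-k,0]+L_1(-k)\big)$. Hence $L_2(0)$ is at most the supremum over integers $k\ge0$ of

$$X_2(-k,0]+\varepsilon X_1(-k,0]+\varepsilon L_1(-k)+\mathrm{Osc}(X_2,[-k-1,-k]).$$

These four terms are independent. So, for $0<\varepsilon s<\beta_1$,

$$\mathbb Ee^{sL_2(0)}\le K\sum_ke^{k(\psi_2(s)+\psi_1(\varepsilon s))}.$$

Fix $\varepsilon<\min\{1,\beta_1/\beta_2\}$. The series converges for $s$ slightly larger than $\beta_2$, so $\alpha_2>\beta_2$.

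Finally, start in a fixed ball in the interior and change the drift from $-m$ to $m$. Under the new law, with probability bounded below, the path avoids the boundary and is within $t^{2/3}$ of $tm$ at time $t$. The density of the old law with respect to the new one is $e^{-\langle\beta,X(t)\rangle}$. Hence

$$I_{\{1,\dots,d\}}(m)\le I(m)\le\langle\beta,m\rangle<\langle\alpha,m\rangle,$$

and (4.2) completes the proof. $\square$

## 6 A Four-Dimensional SRBM with Dependent Tails

Let $B$ be a standard four-dimensional Brownian motion, and take

$$X(t)=B(t)-t\mathbf 1,\qquad R=\begin{pmatrix}1&0&1&1\\2&1&0&0\\0&2&1&0\\0&2&0&1\end{pmatrix}. \tag{6.1}$$

The matrix $R$ is nonnegative with positive diagonal, so it is completely-$\mathcal S$. It is invertible, and $R\mathbf 1=3\cdot\mathbf 1$. Put $\omega(t)=\max_{s\le t}|B(s)|$ and

$$N(q)=q_1+q_2+\tfrac12(q_3+q_4),\qquad h(q)=q_1+q_2-q_3-q_4,$$

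$$\mathcal C=\{q\in\mathbb R^4_+:\ \max(q_1,q_3,q_4)<q_2/10\}.$$

A fluid path can travel forever around the triangle with vertices $ne_2$, $ne_1$ and $n(e_3+e_4)$. With noise, $L_3$ and $L_4$ reach zero at different times, and this shrinks the triangle by an amount of order $\sqrt n$ in each round. We shall see that $\sqrt n$ then behaves like a random walk with negative drift.

### 6.1 Fluid Paths and Cycles

**Lemma 6.1.** *Along every fluid path, $N$ is nonincreasing. Every fluid path either tends to $0$ or enters $\mathcal C$.*

*Proof:* Fluid paths are Lipschitz by (P2). At a positive time of differentiability, put $y=\dot Y$. If $y_i>0$, then $L_i=0$, and hence $\dot L_i=0$. Thus $y\ge0$ and

$$y_1\in\{0,\,1-y_3-y_4\},\qquad y_2\in\{0,\,1-2y_1\},\qquad y_3,y_4\in\{0,\,1-2y_2\}.$$

Up to exchanging $3$ and $4$, the solutions are

$$0,\quad e_3,\quad(\tfrac25,\tfrac15,\tfrac35,0)',\quad e_1,\quad e_2,\quad e_3+e_4,\quad\tfrac13\mathbf 1.$$

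The derivative $\dot N=3\big(y_1+y_2+\frac12(y_3+y_4)-1\big)$ is negative for the first three and zero for the others.

Suppose a fluid path avoids $\mathcal C$ and does not tend to $0$. A limit of its time shifts is a fluid path that avoids $\mathcal C$ and has constant $N>0$. For this path, $y\in\{e_1,e_2,e_3+e_4\}$ almost everywhere, since $y=\frac13\mathbf 1$ requires $L=0$. In particular, $L_3-L_4$ is constant.

The path is bounded, so $Y(t)/t\to\frac13\mathbf 1$, and all three values of $y$ occur. The value $e_3+e_4$ shows that $L_3\equiv L_4$. At a time when $y=e_1$, we have $L_1=0$ and $\dot L=(0,1,-1,-1)'$, so $L_2,L_3>0$. The path must keep this velocity until $L_3=0$. It is then at $Ne_2\in\mathcal C$, a contradiction. $\square$

A *cycle* consists of three stages:

- stage 1 ends at the first time $T_1$ when $L_2=0$;
- stage 2 ends at the next time $T_2$ when $L_1=0$;
- stage 3 ends at the next time $T_3$ when $L_3\wedge L_4=0$.

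For $q\in\mathcal C$, put $a=(q_3\wedge q_4-q_1)^+$ and $\bar h=h(q)+3a$. Then $0.8q_2\le\bar h\le1.1q_2$. The fluid path $\bar L$ from $q$ is as follows.

In stage 1, $\bar L_j(t)=(q_j-t)^+$ for $j=3,4$, and $Y_1$ increases by $a$ in total. The stage ends at time $\bar T_1=q_2+2a$, at the point $\bar he_1$. Stage 2 has velocity $(-1,0,1,1)'$ and duration $\bar h$. Stage 3 has velocity $(0,1,-1,-1)'$ and duration $\bar h$, and ends at $\bar he_2$. Afterwards $\bar L$ is periodic.

**Lemma 6.2.** *There are $\varepsilon_0,K>0$ such that, if $L(0)=q\in\mathcal C$ and $\omega(4q_2)\le\varepsilon_0q_2$, then $T_3\le4q_2$ and*

$$\max_k|T_k-\bar T_k|+\max_{t\le T_3}|L(t)-\bar L(t)|\le K\omega(4q_2).$$

*Proof:* In each stage, drop the constraint on the coordinates whose vanishing ends that stage. The remaining system is triangular. It is solved by successive one-dimensional reflections: in the order $3,4,1$ in stage 1, the order $2,3,4$ in stage 2, and the order $1,2$ in stage 3. Its solution is therefore Lipschitz in the initial state and the input, in the uniform norm.

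Without noise, the unconstrained coordinates stay above $q_2/2$ until they begin a linear descent through zero with slope $-1$. So an error $K\omega(4q_2)$ in the path causes an error of the same order in the end time of the stage. Apply this to the three stages in turn, noting that $\bar L$ is Lipschitz and $\bar T_3\le3.4q_2$. $\square$

Define the closed set

$$\Gamma=\{q:\ q_3\wedge q_4=0,\ \max(q_1,q_3,q_4)\le q_2^{0.9},\ q_2\ge n_0\},$$

where $n_0$ is large enough that $\Gamma\subset\mathcal C$. On $\Gamma$ we have $\bar h=h\le N$, and $h\sim N\sim q_2$ at infinity.

**Lemma 6.3.** *There is $K_1\ge4$ such that the following holds whenever $n=N(L(0))$ is large. If $\omega(K_1n)\le n^{0.8}$, then $L$ enters $\Gamma\cup\{N\le n/2\}$ by time $K_1n$, and $N\le2n$ until then.*

*Proof:* There are $K_0,\varepsilon>0$ such that $\omega(K_0n)\le\varepsilon n$ forces a visit to $\mathcal C\cup\{N<n/2\}$ by time $K_0n$. Otherwise, apply (P2) to the paths $L(n\cdot)/n$, with $K_0\to\infty$ and $\varepsilon\to0$. This produces a fluid path contradicting Lemma 6.1. By the same compactness argument, after decreasing $\varepsilon$, we also have $N\le3n/2$ up to time $K_0n$.

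If the visit occurs with $N>n/2$, it is at a point of $\mathcal C$ with $n/3\le q_2\le3n/2$. By Lemma 6.2, the ensuing cycle takes time at most $6n$, keeps $N\le2n$, and ends within $Kn^{0.8}$ of $\bar he_2$. At its end $L_3\wedge L_4=0$, so the process is in $\Gamma$. Take $K_1=K_0+6$. $\square$

### 6.2 The Embedded Chain

Fix a large $n_1$. From a state $q$, define a *step* of duration $\tau$ as follows.

- If $N(q)\le n_1$, let $\tau=2$.
- If $N(q)>n_1$ and $q\in\Gamma$, let $\tau=T_3\wedge4q_2$.
- Otherwise, let $\tau$ be the minimum of $K_1N(q)$ and the entrance time of $\Gamma\cup\{N\le N(q)/2\}$.

Let $Q$ be the kernel $Qf(q)=\mathbb E_qf(L(\tau))$. Write

$$\omega=\omega(K_1N(q)),\qquad\Omega=\{\omega\le N(q)^{0.8}\},\qquad N^*=\max_{t\le\tau}N(L(t)).$$

For $N(q)>n_1$, (P2) gives $N^*\le K(N(q)+\omega)$. Also $\mathbb P_q(\Omega^c)\le Ke^{-cN(q)^{0.6}}$. Thus, for every $r>0$ and $N(q)>n_1$,

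$$\mathbb E_qe^{r\sqrt{N^*}}\le K_re^{K_r\sqrt{N(q)}},\qquad\mathbb E_q\big[e^{r\sqrt{N^*}};\Omega^c\big]\le K_r. \tag{6.2}$$

The second bound follows from the first by Cauchy–Schwarz. The constants do not depend on $n_1$.

Call a step *regular* if $q\in\Gamma$, $N(q)>n_1$ and $\Omega$ occurs. By Lemma 6.2, a regular step is a complete cycle and ends in $\Gamma$. Put $Z=\sqrt h$ on $\Gamma$ and $Z=0$ elsewhere.

Let $G,G'$ be independent standard normal variables, with distribution function $\Phi$. Define

$$\xi=\tfrac12\big(\sqrt{15}\,G-3|G'|\big),\qquad W_3=\sqrt{\tfrac{19}2}\,G+\frac{G'}{\sqrt2},\qquad W_4=\sqrt{\tfrac{19}2}\,G-\frac{G'}{\sqrt2}.$$

Then $\mathbb E\xi<0$ and $\mathbb Ee^{s\xi}=2e^{3s^2}(1-\Phi(3s/2))$. Let $\gamma$ be the unique positive solution of

$$2e^{3\gamma^2}\big(1-\Phi(3\gamma/2)\big)=1. \tag{6.3}$$

**Lemma 6.4.** *Let the initial state $q\in\Gamma$ vary so that $n=h(q)\to\infty$.*

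*(i) The increment $Z(L(\tau))-Z(q)$ converges in law to $\xi$. On $\Omega$, its absolute value is at most $K\omega/\sqrt n$.*

*(ii) If $x_j=n+a_j\sqrt n+o(\sqrt n)$ for $j=3,4$, then*

$$\frac1{\sqrt n}\int_0^\tau1\{L_3(t)>x_3,\ L_4(t)>x_4\}\,dt\ \Rightarrow\ 2\Big(\min_{j=3,4}(W_j-a_j)\Big)^+.$$

*This also holds without the condition on $L_4$, with $a_4=-\infty$.*

*(iii) On $\Omega$, for every $x>0$, the time in $[0,\tau]$ during which $L_3>x$ is at most $10(n-x+K\omega)^+$.*

*Proof:* The bound in (i) follows from Lemma 6.2. So does (iii) for $x\ge n/2$, because $\bar L_3$ has a single peak of height $n$ with slopes $\pm1$. For $x<n/2$, use $\tau\le5n$.

For the limits, we may work on the intersection of $\Omega$ with the event

$$|B(t)-B(s)|\le\sqrt{1+t-s}\,\log n\quad\text{for all }0\le s\le t\le5n.$$

Its probability tends to one. By symmetry, assume $q_3=0$.

*Stage 1.* Here $L_3$ and $L_4$ are one-dimensional reflected Brownian motions with drift $-1$. Since $T_1\sim n$, both are $O(\log^2n)$ at time $T_1$. Also $Y_j(t)\ge(t-B_j(t)-q_j)^+$ for $j=3,4$. Hence

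$$Y_1(T_1)\le\sup_{t\le T_1}\big\{B_3(t)-B_1(t)-(t-B_4(t)-q_4)^+\big\}=O(n^{0.45}\log n).$$

*Stage 2.* Here $L_2$ is a reflected Brownian motion with drift $-1$ started at zero, so $L_2=O(\log^2n)$. Therefore

$$Y_2(s,t]=t-s-B_2(s,t]+O(\log^2n).$$

The inputs to $L_3$ and $L_4$ thus have drift $+1$, and $Y_3,Y_4$ increase by $O(\log^2n)$.

*Stage 3.* In the same way, $L_1=O(\log^2n)$ and $Y_2$ increases by $O(\log^2n)$.

Consider the linear forms $h_1=h$ and

$$h_2(q)=q_1-2q_2+\tfrac12(q_3+q_4),\qquad h_3(q)=-2q_1+q_2+\tfrac12(q_3+q_4).$$

All three vanish at $\mathbf 1$. The form $h_1$ vanishes at the third and fourth columns of $R$, the form $h_2$ at the second column, and $h_3$ at the first. So $h_k(L)-h_k(B)$ changes by $o(\sqrt n)$ during stage $k$.

The estimates above also show that $h_2(L)-h_1(L)=o(\sqrt n)$ at $T_1$, and $h_3(L)-h_2(L)=o(\sqrt n)$ at $T_2$. At $T_3$, one of $L_3,L_4$ vanishes, so

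$$h_1(L)-h_3(L)=3L_1-\tfrac32|L_3-L_4|.$$

Throughout stages 2 and 3,

$$L_3(t)-L_4(t)=(B_3-B_4)(T_1,t]+o(\sqrt n).$$

Since $T_k=kn+o(n)$, we obtain

$$h(L(T_3))-n=\sum_{k=1}^3h_k\big(B((k-1)n,kn]\big)-\tfrac32\big|(B_3-B_4)(n,3n]\big|+o_{\mathbb P}(\sqrt n).$$

The sum has variance $(4+\frac{11}2+\frac{11}2)n=15n$. It depends on $B_3$ and $B_4$ only through $B_3+B_4$. It is therefore independent of the increment of $B_3-B_4$, which has variance $4n$. This proves (i).

The same computation, stopped at $T_2$, gives

$$n^{-1/2}\big(L_3(T_2)-n,\ L_4(T_2)-n\big)\Rightarrow(W_3,W_4).$$

For $j=3,4$ and $t\in[T_1,T_3]$, the stage estimates give

$$L_j(t)=L_j(T_2)-|t-T_2|+O\big(\log^2n+\sqrt{|t-T_2|}\,\log n\big).$$

In stage 1, both coordinates are $o(n)$. This proves (ii). $\square$

**Lemma 6.5.** *If $n_1$ is large, $Q$ has an invariant probability $\nu$, with $\int N\,d\nu<\infty$, that charges every ball in the interior. The SRBM (6.1) is positive recurrent, with stationary distribution*

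$$\pi(O)=\frac1{\mathbb E_\nu\tau}\,\mathbb E_\nu\int_0^\tau1\{L(t)\in O\}\,dt. \tag{6.4}$$

*Moreover,*

$$\mathbb E_\nu\big[e^{r\sqrt{N^*}};\ \text{the step is not regular}\big]<\infty\quad\text{for every }r>0. \tag{6.5}$$

*Proof:* Fix $s\in(0,\gamma)$. Put $V=e^{s\sqrt h}$ on $\Gamma$ and $V=e^{2s\sqrt N}$ off $\Gamma$.

The variables $\omega/\sqrt{N(q)}$ have uniformly Gaussian tails. So Lemma 6.4(i) and (6.2) give $QV/V\to\mathbb Ee^{s\xi}<1$ at infinity in $\Gamma$. Off $\Gamma$, Lemma 6.3 and (6.2) give $QV\le e^{s\sqrt{2N}}+K$ for large $N$. Hence, for large $n_1$,

$$QV\le(1-c)V+K1_{\{N\le n_1\}}.$$

Apply Lemma 2.2 and then run Brownian motion in the interior for one unit of time. For any closed ball in the interior, this shows that $Q(q,\cdot)$ dominates a positive multiple of Lebesgue measure on that ball, uniformly over $N(q)\le n_1$.

The drift criterion [22, Chapters 14 and 15] now gives an invariant probability $\nu$ with $\int V\,d\nu<\infty$, which charges all such balls. It also shows that, from every state, the expected sum of $V$ along the chain before it hits such a ball is finite. Since $\tau\le KV(q)$, the SRBM is positive recurrent and $0<\mathbb E_\nu\tau<\infty$. Under $\mathbb P_\nu$, the states $L(0)$ and $L(\tau)$ have the same law, so (6.4) is stationary. The stationary distribution is unique because, by Lemma 3.1, any two are equivalent.

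Finally, let $f=e^{r\sqrt N}1_{\Gamma^c}$. Regular steps end in $\Gamma$. By Lemma 6.3 and (6.2), it follows that $Qf\le\frac12f+K_r$. Thus $\int f\,d\nu<\infty$ for every $r$. Together with (6.2), and with (2.2) for the states where $N\le n_1$, this gives (6.5). $\square$

### 6.3 Tail Asymptotics

**Lemma 6.6.** *Let $g(z)=\nu(Z>z)$. For every real $y$, we have $g(z+y)/g(z)\to e^{-\gamma y}$ as $z\to\infty$.*

*Proof:* We first obtain a lower bound. The measure $\nu$ charges $\mathbb B(me_2+2\cdot\mathbf 1,1)$ for every $m$. For large $m$, Lemma 6.2 shows that a step from this ball ends in $\Gamma\cap\{h\ge m/2\}$ with positive probability. Hence $g>0$.

Since $\mathbb P(\xi>1)>0$, Lemma 6.4(i) and invariance give $g(z+1)\ge cg(z)$. Therefore

$$g(z-y)\le Ke^{Ky}g(z)\quad(0\le y\le z),\qquad g(z)\ge ce^{-Kz}. \tag{6.6}$$

By (6.5) and (6.6), steps that are not regular contribute $o(g(z))$ to the two stationarity identities used below.

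Take $z_k\to\infty$. By (6.6), along a subsequence the measures $\nu(Z-z_k\in\cdot)/g(z_k)$ converge vaguely on $(-\infty,\infty]$ to a measure $\vartheta$. Put $u(y)=\vartheta((y,\infty])$.

The first identity is

$$g(z_k+y)=\mathbb P_\nu\big(Z(L(\tau))>z_k+y\big).$$

Divide by $g(z_k)$. For fixed $M$, the convergence in Lemma 6.4(i) is uniform over the states with $Z\ge z_k-M$. Regular steps from lower states contribute an amount that tends to zero as $M\to\infty$, uniformly in $k$. This follows from the Gaussian bound on the increments and (6.6). Hence

$$u(y)=\mathbb Eu(y-\xi)$$

at continuity points of $u$. The right side is continuous and $u$ is monotone. So $u$ is continuous, the equation holds everywhere, and $u(0)=1$.

Deny's theorem [11] states that, when $\xi$ has a density, every nonnegative continuous solution of this equation is a mixture of the functions $e^{-sy}$ with $\mathbb Ee^{s\xi}=1$. Thus

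$$u(y)=a+(1-a)e^{-\gamma y},\qquad a=\vartheta(\{\infty\}).$$

The second identity is

$$\mathbb E_\nu\big[(Z(L(\tau))-z_k)^+-(Z(L(0))-z_k)^+\big]=0.$$

On regular steps the integrand is bounded by the absolute increment of $Z$. We may therefore pass to the limit in the same way, and obtain

$$0=a\,\mathbb E\xi+(1-a)\int_{\mathbb R}\gamma e^{-\gamma y}\,\mathbb E\big[(y+\xi)^+-y^+\big]\,dy.$$

The integral equals $(\mathbb Ee^{\gamma\xi}-1)/\gamma=0$. Since $\mathbb E\xi<0$, we get $a=0$. Every subsequential limit is therefore $e^{-\gamma y}$. $\square$

We can now state the main result of this section. The limit law below is that of Hüsler and Reiss [18].

**Theorem 6.1.** *The SRBM (6.1) is positive recurrent. Let $\gamma$ be given by (6.3), and put $\lambda=\gamma/\sqrt8$. Then $\bar F_3=\bar F_4$, and*

$$\log\bar F_3(x)\sim-\gamma\sqrt x,\qquad\chi_{34}=2\big(1-\Phi(\lambda)\big)>0.$$

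*More precisely, let $x_m=b_3(1/m)$ and $a_m=2\sqrt{x_m}/\gamma$. For all real $s,t$,*

$$\pi\{q_3\le x_m+a_ms,\ q_4\le x_m+a_mt\}^m\to\exp\Big\{-e^{-s}\Phi\Big(\lambda+\frac{t-s}{2\lambda}\Big)-e^{-t}\Phi\Big(\lambda+\frac{s-t}{2\lambda}\Big)\Big\}.$$

*Consequently, in every dimension $d\ge4$ there is a positive recurrent SRBM whose coordinates are not asymptotically independent.*

*Proof:* Positive recurrence is in Lemma 6.5, and $\bar F_3=\bar F_4$ by symmetry.

Let $a\in\mathbb R$ and $b\in[-\infty,\infty)$. Apply (6.4) to

$$O_x=\{q_3>x+a\sqrt x,\ q_4>x+b\sqrt x\}.$$

By (6.5) and (6.6), steps that are not regular contribute $o(g(\sqrt x))$.

For a regular step, write $Z(q)=\sqrt x+y$, so that $h(q)=x+2y\sqrt x+y^2$. By Lemma 6.4(ii) and (iii), the expected time spent in $O_x$, divided by $\sqrt x$, converges to

$$2\,\mathbb E\big(\min(W_3-a,W_4-b)+2y\big)^+,$$

uniformly for bounded $y$. By (iii), the same quotient is at most $K(1+y^2)$ for $y\ge0$ and at most $Ke^{-cy^2}$ for $y\le0$.

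Lemma 6.6 gives $g(z+y)\le Ke^{-\gamma y/2}g(z)$ for $y\ge0$ and large $z$. Together with (6.6), this justifies integrating the limit against $\gamma e^{-\gamma y}dy$. We have

$$\int_{\mathbb R}2(w+2y)^+\gamma e^{-\gamma y}\,dy=\frac4\gamma e^{\gamma w/2}.$$

The common Gaussian part of $W_3$ and $W_4$ factors out. Hence there is a constant $K_2>0$, independent of $a$ and $b$, such that

$$\pi(O_x)\sim K_2\sqrt x\,g(\sqrt x)\ \mathbb E\min\big\{e^{\lambda G'-\gamma a/2},\ e^{-\lambda G'-\gamma b/2}\big\}. \tag{6.7}$$

Take $a=0$ and $b=-\infty$. With Lemma 6.6, this gives $\log\bar F_3(x)\sim-\gamma\sqrt x$. Comparing with the case $a=b=0$ gives

$$\chi_{34}=e^{-\lambda^2/2}\,\mathbb Ee^{-\lambda|G'|}=2\big(1-\Phi(\lambda)\big).$$

Next take $a=2s/\gamma$ and $b=2t/\gamma$. By (6.7), symmetry and inclusion–exclusion,

$$m\,\pi\{q_3>x_m+a_ms\ \text{ or }\ q_4>x_m+a_mt\}\to e^{-\lambda^2/2}\,\mathbb E\max\{e^{\lambda G'-s},e^{-\lambda G'-t}\}.$$

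Splitting the expectation at $G'=(s-t)/(2\lambda)$ gives the stated limit law.

For $d>4$, adjoin independent one-dimensional reflected Brownian motions with negative drift. $\square$

**Remark 6.1.** Numerically, $\gamma\approx0.54$ and $\chi_{34}\approx0.85$. The example shows that the power $1/2$ in Theorem 5.2 cannot be lowered.

## 7 Concluding Remarks

Asymptotic independence holds for all positive recurrent SRBMs of dimension $d$ if and only if $d\le3$, by Corollary 5.1 and Theorem 6.1. In every dimension it holds under (E), and exact marginal asymptotics are not needed to prove it. Three questions are not settled here.

1. Theorem 3.1 shows that the rate function exists. It does not compute it or identify it with the variational formula of [2].

2. By (4.4), $e^{\alpha_ix}\bar F_i(x)$ is a slowly varying function of $e^x$. Our method does not determine this prefactor.

3. The example (6.1) is critical, in that it has periodic fluid paths. We do not claim that tail dependence persists on an open set of parameters.
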